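# Which file should be zipped first? Order effects in the Lempel–Ziv compression of two random sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zipper saves something when it compresses the concatenation $A+B$ instead of $A$ and $B$ separately. We ask whether it saves the same amount on $B+A$. We consider LZ77 with an unbounded window and measure size in phrases. The files are independent samples of two distinct Bernoulli schemes, or of two distinct symmetric binary Markov chains, with positive probabilities. Their lengths are related by a power law whose exponent avoids two critical values. If phrases are pure copies, the two savings are asymptotically equal for Bernoulli schemes. If each phrase carries one extra letter, as in the original algorithm, their ratio tends to an explicit constant. For files of equal length this constant is the squared ratio of the entropies, and the file of lower entropy should go first. Symmetric Markov chains obey this second law under both rules. Under the second law a file can also have negative cost: for suitable sources, prepending an independent random file to a much longer one lowers the total number of phrases.

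## I. INTRODUCTION

One sequence tells as much about a second as the second tells about the first. This symmetry is exact for Shannon information and holds up to logarithmic terms for Kolmogorov complexity [1]. Methods that compare sequences by zipping them together [2,3] replace complexity by the output of a compressor. The axioms of a "normal compressor" [3] accordingly require that $A+B$ and $B+A$ have nearly the same compressed size.

A sequential zipper, however, treats the two files very differently. Puglisi, Benedetto, Caglioti, Loreto and Vulpiani [4] studied LZ77 at the interface between $A$ and $B$. They found a crossover length $L_A^\alpha$, with $\alpha=h_B/(h_B+d(B\|A))$, where $h_B$ is the entropy and $d$ the relative entropy. Before this length the phrases of $B$ are mostly copied from $A$, and after it mostly from $B$ itself. For files of comparable length the saving is therefore made of rare events and is a vanishing fraction of the total size. To compare the two orders one needs its exact leading constant.

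Several lines of work come close to this question. The theory of match lengths and cross-parsing [5–8] gives the leading term of the compressed size, which determines the saving only below the crossover. Jacquet [9] and Jacquet, Milioris and Szpankowski [10] computed the mean number of words common to two random sequences. Counts of distinct words are known to control LZ77 within a logarithmic factor [11]. In the worst case, Shibata and Fujie [12] recently showed that a cyclic rotation or the deletion of a prefix can multiply the number of phrases by a logarithmic factor. Their two files are designed together, from the same blocks. The variants of LZ77 have also been compared in the worst case [13]. We know of no earlier result on the better order for independent random files.

Let $G(A,B)$ be the number of phrases saved by zipping $A+B$. Take independent files of equal length from distinct Bernoulli schemes with positive probabilities. We shall prove that, in probability,

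$$
\frac{G(A,B)}{G(B,A)}\longrightarrow
\begin{cases}
1 & \text{if a phrase is a copy},\\
(h_B/h_A)^2 & \text{if a phrase is a copy plus one letter}.
\end{cases}
$$

The mechanism is as follows. A word of $A$ saves a phrase precisely when its first occurrence in $B$ is aligned with a parsing at both ends. Matches tend to break at surprising letters. Under the first rule the breaking letter opens the next phrase, so the chance of alignment depends on the word, and this bias exactly restores the symmetry. Under the second rule the breaking letter is absorbed by the previous phrase and the bias disappears.

Section II fixes the notation. Section III gives an exact formula for the saving and states its asymptotic form. Section IV studies parsing against a fixed random dictionary. Section V computes the saving in three regimes of lengths. Section VI compares the two orders, and Section VII concludes.

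## II. BASIC CONCEPTS

### A. Two parsings

For $\nu\in\{0,1\}$, parse a word from left to right as follows. Each phrase is the longest prefix of the remaining text that has an occurrence starting earlier, extended by $\nu$ letters. For $\nu=0$ a new letter is a phrase by itself. The last phrase may be incomplete. Let $z_\nu$ be the number of phrases.

The case $\nu=1$ is the original parsing [14,15]. The case $\nu=0$ is the variant of [16] and, apart from overlapping copies, the one simulated in [4]. The *saving* is

$$
G_\nu(A,B)=z_\nu(A)+z_\nu(B)-z_\nu(A+B).
$$

We write $n=L_A$, $m=L_B$ and $\ell=\ln m$, and always have $n\le m^C$. Positive constants $c,C$ may change from line to line. "Whp" means with probability tending to one, and $X\sim Y$ means $X/Y\to1$ in probability.

### B. Sources and relative entropy

A *source* is a stationary Markov chain on a finite alphabet $\Sigma$, $|\Sigma|\ge2$, with all transition probabilities positive. The sources of $A$ and $B$ give a word $w$ probabilities $p(w)$ and $q(w)$, and have transition matrices $P$ and $Q$. The cross entropy is $H(p,q)=-\sum_{a,b}p(ab)\ln Q(a,b)$. Thus $h_A=H(p,p)$, $h_B=H(q,q)$ and $H(q,p)=h_B+d(B\|A)$. For $p\ne q$ put

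$$
\alpha=\frac{h_B}{H(q,p)}<1<\alpha^*=\frac{H(p,q)}{h_A}.
$$

We use four standard properties of sources.

**(M1)** Given any set of other letters, a letter takes a prescribed value with probability in $[\lambda_0,\lambda]$, where $0<\lambda_0\le\lambda<1$. Hence $k$ consecutive letters repeat those at a given earlier position with probability at most $\lambda^k$.

**(M2)** Take an event depending on a stretch of letters. Conditioning on letters at distance at least $k\ge1$ from the stretch multiplies its probability by a factor that lies in $[c,C]$ and is $1+O(e^{-ck})$.

**(M3)** A word $w$ of length $k$ drawn from a source $r$ satisfies $|\ln q(w)+kH(r,q)|\le\varepsilon k$, except with probability $Ce^{-ck}$. The constants depend on $\varepsilon$.

**(M4)** A word $w$ occurs in a sample of length $t$ with probability at most $tq(w)$. It is absent with probability at most $\exp(-cq(w)\lfloor t/|w|\rfloor)$. Hence, for $t\le m^C$, all words with $tq(w)>\ell^3$ occur, except with probability $e^{-c\ell^2}$.

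Call a source *admissible* if it is of one of three kinds:

- a Bernoulli scheme;
- a binary chain with symmetric transition matrix;
- a non-arithmetic chain, meaning that the sums of $\ln Q$ along closed paths are not all integer multiples of one number.

Time reversal preserves admissibility.

For a stationary sequence $x$ with law $q$, define

$$
\theta_\nu^+(a)=\mathbb E\left[-\ln Q(x_{-\nu-1},x_{-\nu})\mid x_0=a\right],
$$

and let $\theta_\nu^-$ be the same function for the reversed chain. A word with first letter $a$ and last letter $b$ receives the weight $\Theta_\nu(w)=\theta_\nu^+(a)\theta_\nu^-(b)\in[c,C]$. Directly from the definition,

$$
\begin{aligned}
&\text{Bernoulli scheme:}&&\theta_0^\pm(a)=-\ln q(a),\qquad\theta_1^\pm(a)=h_B;\\
&\text{symmetric binary chain:}&&\theta_0^\pm(a)=\theta_1^\pm(a)=h_B.
\end{aligned}\tag{1}
$$

### C. Poisson approximation

We shall use Theorems 1 and 2 of [17]. Let $X_a$ be indicators with means $\pi_a$ and neighbourhoods $N_a\ni a$, and let $\Lambda=\sum\pi_a$. Put

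$$
b=\sum_a\sum_{a'\in N_a}\pi_a\pi_{a'}
+\sum_a\sum_{a'\in N_a\setminus\{a\}}\mathbb E X_aX_{a'}
+\sum_a\mathbb E\left|\mathbb E[X_a\mid X_{a'},\,a'\notin N_a]-\pi_a\right|.
$$

The family $(X_a)$ is within $4b$ in total variation of independent Poisson variables with the same means. Moreover,

$$
\left|\mathbb P\Big(\sum X_a=0\Big)-e^{-\Lambda}\right|\le b\,(1-e^{-\Lambda})/\Lambda.\tag{2}
$$

## III. DATA COMPRESSION AND COMMON WORDS

Write $B=x[1,m]$. An interval $[i,j]\subset[1,m]$ is *old* if $x[i,j]$ has an occurrence starting earlier in $B$. It is *known* if $x[i,j]$ has an occurrence starting earlier in $A+B$. For $\nu=0$ we also declare all one-letter intervals old and known. Intervals leaving $[1,m]$ are neither. Both properties pass to subintervals. Define

$$
f_B(i)=\min\{j\ge i:[i,j]\text{ not old}\}+\nu,\qquad
\check f_B(j)=\max\{i\le j:[i,j]\text{ not old}\}-\nu,
$$

and define $f_{AB}$ like $f_B$, with "known" in place of "old". These maps are nondecreasing. Within $[1,m]$, let $F$ be the orbit of $1$ under $f_{AB}$, and let $R$ be the orbit of $m-\nu$ under $\check f_B$.

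**Lemma 1.** *For any words $A,B$, up to an error of at most one, $G_\nu(A,B)$ is the number of intervals $[i,j]$ that are known but not old and have $i\in F$, $j\in R$.*

*Proof.* Exactly $z_\nu(A)$ phrases of $A+B$ start in $A$. The next phrase starts between positions $1$ and $f_{AB}(1)$ of $B$. By monotonicity, $|F|$ or $|F|-1$ phrases start in $B$. So it suffices to compute $z_\nu(B)-|F|$.

Let $N(i)$ be the number of points of the $f_B$-orbit of $i$ in $[1,m]$, with $N(i)=0$ for $i>m$. Then $N(i)-N(i+1)\in\{0,1\}$. The drops occur at $j_s=\max\{i:N(i)\ge s\}$. We have $j_1=m$ and

$$
j_{s+1}=\max\{i:f_B(i)\le j_s\}=\check f_B(j_s-\nu)+\nu.
$$

Hence $N(j+\nu)-N(j+\nu+1)$ is the indicator of $j\in R$. Telescoping along $F$ and using $N(i)=1+N(f_B(i))$ gives

$$
z_\nu(B)-|F|=\sum_{i\in F}\left[N(f_B(i))-N(f_{AB}(i))\right].
$$

The summand counts the $j\in R$ with $f_B(i)\le j+\nu<f_{AB}(i)$. These are the $j\in R$ for which $[i,j]$ is known but not old. ∎

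Let $\mathcal C$ be the set of nonempty words occurring in both $A$ and $B$, and let $J=|\mathcal C|$. For $w\in\mathcal C$, let $T_w$ be the starting position of its first occurrence in $B$. Define

$$
S_\nu=\sum_{w\in\mathcal C}\frac{\Theta_\nu(w)}{\ln^2(1+T_w)}.
$$

The next theorem says that each term is the number of phrases that its word is worth. The first file need not be random. We only require that $B$ has outgrown it by time $m^\gamma$.

**Theorem 1.** *Let $B$ be a sample of an admissible source $q$, and let $0<\gamma<\gamma'<1$. For each $m$, let $A$ be a fixed word of length at most $m^C$ satisfying*

$$
\sum_{w\text{ occurs in }A,\ q(w)\le m^{-\gamma}}q(w)\le m^{-c}.\tag{3}
$$

*Then for every $\varepsilon>0$, whp, $|G_\nu(A,B)-S_\nu|\le\varepsilon S_\nu+m^{\gamma'}$.*

The proof occupies Sections IV and V A. It uses two lengths,

$$
K=\lceil C_0\ell\rceil,\qquad W=\lceil\ell^{12}\rceil,
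$$

with $C_0$ so large that $(n+m)^2\lambda^{K-2}\le m^{-2}$. By (M1), whp no known interval has length $K$. In particular, all common words are then shorter than $K$.

## IV. PARSING WITH A FROZEN DICTIONARY

All estimates in this section are uniform in $m^\gamma\le t\le m$. Call a word *frequent* if $tq(w)>\ell^3$, and *rare* otherwise. Fix $\delta>0$ with $\lambda_0^{-\delta\ell}\le m^{\gamma/2}$. Rare words are then longer than $\delta\ell$.

Let $y$ be a sample of $q$ of length $t$. Its *dictionary* $D$ consists of the words shorter than $K$ that are frequent or occur in $y$. In this section $x$ is a two-sided sequence with law $q$, independent of $y$. Put

$$
g(i)=\min\{j\ge i:x[i,j]\notin D\},\qquad f(i)=g(i)+\nu.
$$

The map $f$ is nondecreasing, and $i<f(i)\le i+K$.

### A. Statistics of the matches

Let $\rho(i)$ be the least $j$ for which $x[i,j]$ is rare. Put $q_0(j)=q(x[0,j])$ and, for $i>0$,

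$$
q_i(j)=q(x[i,j])-q(x[i-1,j]).
$$

In the *ideal model* we draw, given $x$, independent integers $Y_i\in[\rho(i),i+K-1]$ with

$$
\mathbb P(Y_i>j\mid x)=1-e^{-tq_i(j)},\qquad\rho(i)\le j<i+K-1,
$$

and we set $g(i)=\max_{0\le i'\le i}Y_{i'}$. The comparison with this model uses the familiar device of counting maximal matches [18].

**Lemma 2.** *For $M\le\ell^C$, the true and ideal laws of $(x,g(0),\dots,g(M))$ differ by at most $m^{-c}$ in total variation.*

*Proof.* By (M1) we may fix $x$ such that $x[0,M+K]$ has no repeated word of length at least $\delta\ell$. Take $0\le i\le M$, $\rho(i)\le j<i+K-1$ and $1<s\le t-K$. Let $X_{ijs}$ indicate that $x[i,j]$ occurs in $y$ at position $s$, and that this match extends neither to the right nor, if $i>0$, to the left. Each mean is at most $\ell^3/t$. Declare two triples neighbours when $|s-s'|\le\ell^2$.

Suppose two such matches overlap in $y$ by at least $\delta\ell$ letters. The absence of repeats gives $s-i=s'-i'$, and maximality makes the matches identical. If the overlap is shorter, delete it from one of the two words. By (M1) and (M2), the joint probability is then at most $Ct^{1/2}(\ell^3/t)^2$. The first two sums in $b$ are therefore at most $\ell^Ct^{-1/2}$. The third is at most $\ell^Ce^{-c\ell^2}$ by (M2). So we may replace the indicators by independent Poisson variables.

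Except with probability $m^{-c}$, no word of length $K$ from $x[0,M+K]$ occurs in $y$, and no rare word from it occurs at $s=1$ or $s>t-K$. Let $Y_i$ be the largest $j+1$ with some $X_{ijs}>0$, or $\rho(i)$ if there is none. Every rare match extends to a maximal one, so $g(i)=\max_{i'\le i}Y_{i'}$. Finally,

$$
\sum_s\sum_{j'\ge j}\mathbb EX_{ij's}=tq_i(j)+O(m^{-c}),
$$

which gives the stated law. ∎

We say that a statement holds for *typical* $D$ if it fails with probability $O(m^{-2})$.

**Lemma 3.** *Let $\Phi(x,D)\in[0,1]$ depend on $D$ only through which subwords of $x[0,M]$ belong to it, where $M\le\ell^C$. For typical $D$, $|\mathbb E[\Phi\mid D]-\mathbb E\Phi|\le t^{-1/3}$.*

*Proof.* Changing one letter of $y$ adds or removes at most $2K^2$ words of $D$, all rare. It therefore changes $\mathbb E[\Phi\mid D]$ by at most $a=2K^2(M+1)\ell^3/t$. The bounded differences inequality for uniformly ergodic chains [19] bounds the probability of a deviation $u$ by $2\exp(-cu^2/(ta^2))$. Take $u=t^{-1/3}$. ∎

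### B. Synchronization

We need to know that a greedy parsing forgets where it started. Call the window $[i,i+W]$ *synchronizing* if the $f$-orbits of $i,i+1,\dots,i+K$ have a common point at most $i+W$. This event depends only on $D$ and $x[i,i+W]$.

**Lemma 4.** *For typical $D$, a given window fails to be synchronizing with conditional probability $O(\ell^{-3})$.*

Two parsings that have not met can be pushed separately, yet their distance can never exceed $K$. We play these facts against each other, in the spirit of fluctuation bounds in first-passage percolation [20].

*Proof.* Let $k=\lceil\ell^{10}\rceil$, $U_s=f^s(0)$ and $V_s=f^s(1)$. Monotonicity gives $U_s\le V_s\le U_{s+1}$, so

$$
X=V_k-U_k\in[0,K].
$$

Let $\mathcal N_s$ be the event that $U_s$ is not on the orbit of $1$. These events decrease with $s$. Put

$$
\tau(i)=1+\min\{j:tq(x[i,j])\le1\},
$$

and for $0\le s<k$ define

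$$
\mathcal E_s=\mathcal N_{s+1}\cap\{g(U_s)=\tau(U_s)\},\qquad
\Delta_s=f^{k-s-1}(U_{s+1}+1)-f^{k-s-1}(U_{s+1})\in[0,K].
$$

We bound $\Gamma=\sum_{s<k}\mathbb E[\Delta_s1_{\mathcal E_s}]$ from both sides.

*Upper bound.* By Lemma 2 we may work in the ideal model, at a cost $o(1)$. Condition on $x$. We have $c\le tq_i(\tau(i)-1)\le1$ and $\lambda_0\le q_i(j+1)/q_i(j)\le\lambda$. So each of the events $Y_i=\tau(i)$ and $Y_i=\tau(i)+1$ has probability at least $c$. The variables

$$
\eta_i=\frac{1\{Y_i\le\tau(i)\}}{\mathbb P(Y_i\le\tau(i))}-\frac{1\{Y_i=\tau(i)+1\}}{\mathbb P(Y_i=\tau(i)+1)}
$$

are thus bounded, centred and independent.

Let $\chi_i$ indicate that $i=U_s$ and $\mathcal N_s$ holds, for some $s<k$. It is determined by the $Y_{i'}$ with $i'<i$, and $\sum\chi_i\le k$. The $\chi_i\eta_i$ are martingale differences, so Cauchy–Schwarz gives

$$
\sum_i\mathbb E[X\chi_i\eta_i]\le CK\sqrt k.
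$$

Let $X^{(i)}$ be the value of $X$ when $Y_i$ is replaced by $\tau(i)+1$. Independence gives

$$
\mathbb E[X\chi_i\eta_i]=\frac{\mathbb E\left[\chi_i\,(X-X^{(i)})\,1\{Y_i\le\tau(i)\}\right]}{\mathbb P(Y_i\le\tau(i))}.
$$

Suppose that $i=U_s$, that $\mathcal N_s$ holds, and that $Y_i\le\tau(i)$. Write $j^*=\tau(i)+1+\nu$. The replacement changes $f(i')$ to $\max(f(i'),j^*)$ for $i'\ge i$, and changes nothing else. On $\mathcal N_s$ all points of index less than $s$ in either orbit lie before $i$, so both orbits are unchanged through index $s$. Their next points become $\max(U_{s+1},j^*)$ and $\max(V_{s+1},j^*)$, and from there they follow the original map.

If $j^*>V_{s+1}$, the orbits merge and $X^{(i)}=0$. Otherwise only the first orbit can move, and it moves forward. In both cases $X^{(i)}\le X$. On $\mathcal E_s$ we have $Y_i\le\tau(i)$ and $j^*=U_{s+1}+1\le V_{s+1}$, so $X-X^{(i)}=\Delta_s$. Consequently $\Gamma\le CK\sqrt k$.

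*Lower bound.* In the ideal model, $g(0)=\tau(0)$ has probability at least $c$ given $x$. Also $\tau(0)-1$ is a stopping time for $x$. By Lemmas 2 and 3, in the true model and for typical $D$,

$$
\mathbb P\left(g(0)=\tau(0),\ x_{\tau(0)}=a\mid D,x_0\right)\ge c\quad\text{for every letter }a.\tag{4}
$$

Fix such a $D$ and an index $s$. By stationarity, $f^{k-s-1}(j+\nu+1)-f^{k-s-1}(j+\nu)$ has mean $1$. It depends only on the letters from $j$ onwards. Choose a letter $a$ such that its mean given $x_j=a$ is at least $1$.

The event $\mathcal E_s$ is determined at the stopping time $g(U_s)$, and $\mathcal N_s$ is determined at the stopping time $U_s$. The strong Markov property and (4) give

$$
\mathbb E[\Delta_s1_{\mathcal E_s}\mid D]
\ge\mathbb P(\mathcal E_s,\ x_{g(U_s)}=a\mid D)
\ge c\,\mathbb P(\mathcal N_s\mid D)-\mathbb P(\mathcal N_s\setminus\mathcal N_{s+1}\mid D).
$$

Summing over $s$ and averaging gives $\Gamma\ge ck\,\mathbb P(\mathcal N_k)-2$.

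The two bounds yield $\mathbb P(\mathcal N_k)=O(K/\sqrt k)=O(\ell^{-4})$. Apply this to the $K$ pairs of consecutive starting points in $[0,K]$. Except with probability $O(\ell^{-3})$, all their orbits share a point at most $(k+2)K\le W$. Lemma 3 transfers the estimate to typical $D$. ∎

### C. Density of phrase boundaries

Let $\phi(i)$ indicate that $i$ lies on the orbit of $i-W$. If $[i-W,i]$ is synchronizing, every orbit started at or before $i-W$ contains $i$ exactly when $\phi(i)=1$.

**Lemma 5.** *If $q$ is admissible, then for typical $D$,*

$$
\mathbb E[\phi(i)\mid D,\ x_i=a]=(1+o(1))\,\frac{\theta_\nu^+(a)}{\ln t}.
$$

*Proof.* Put $I_j=-\ln q(x[0,j])$. By Lemma 2, up to an error $m^{-c}$ in law, $g(0)$ is the first $j$ with $I_j>\ln t+\zeta$, where $\zeta$ is an independent standard Gumbel variable. The law of large numbers and the bound $f(0)\le K$ give

$$
\mathbb E[f(0)\mid x_0]=(1+o(1))\ln t/h_B.\tag{5}
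$$

Suppose first that $q$ is Bernoulli or non-arithmetic. The values of $I_j$ at successive visits to a letter $b$ form a delayed renewal process with mean increment $h_B/q(b)$. Let $\mathcal U_b$ be its renewal measure, and put $\iota=-\ln Q(b,a)$. A large level $v$ is crossed by a transition $b\to a$ with probability $Q(b,a)\,\mathcal U_b((v-\iota,v])$.

Blackwell's theorem [21] states that $\mathcal U_b((v-\iota,v])\to\iota\,q(b)/h_B$ if the increments are non-arithmetic, or if their span divides $\iota$. The increments generate the same group as the sums along closed paths. For a Bernoulli scheme, $\iota$ is itself such a sum, along the loop at $a$. So the theorem applies in both cases, and the crossing transition has limiting law $-q(ba)\ln Q(b,a)/h_B$. Advancing $\nu$ further steps gives

$$
\mathbb P(x_{f(0)}=a\mid x_0)\to q(a)\,\theta_\nu^+(a)/h_B.\tag{6}
$$

By Lemma 3, (5) and (6) also hold given a typical $D$. Fix such a $D$ and follow the orbit of $0$ until it passes $M=W^2$. By optional stopping and (5), the mean number of steps is $(1+o(1))Mh_B/\ln t$. By (6), the mean number of steps landing on the letter $a$ is

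$$
(1+o(1))\,M\,q(a)\,\theta_\nu^+(a)/\ln t.
$$

By Lemma 4 this mean also equals $M\,\mathbb E[\phi(0)1\{x_0=a\}\mid D]+O(W+M\ell^{-3})$. The claim follows.

For a symmetric binary chain, the same argument using only (5) gives $\mathbb E[\phi(0)\mid D]=(1+o(1))h_B/\ln t$. Averaged over $D$, the two letters contribute equally by symmetry. By Lemma 3 they do so, up to $O(t^{-1/3})$, for typical $D$. This agrees with (1). ∎

Reversing $x$ and $y$ gives the mirror statements for parsing from right to left. We write $\check\phi(j)$ for the mirror indicator. It depends on $D$ and $x[j,j+W]$, and its density involves $\theta_\nu^-$.

## V. RELATIVE ENTROPY AND THE SAVING

### A. Proof of Theorem 1

We return to $B=x[1,m]$ and write $\mathcal F_t$ for the information in $x[1,t]$.

*A martingale estimate.* Let $0\le\xi_t\le b\le\ell^C$ be $\mathcal F_{t+4W}$-measurable, and put $\hat\xi_t=\mathbb E[\xi_t\mid\mathcal F_t]$. Then whp

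$$
\sum_t\xi_t=(1+O(1/\ell))\sum_t\hat\xi_t+O(\ell^{C'}).\tag{7}
$$

Indeed, take $v=\pm1/(b\ell)$. Along each residue class of $t$ modulo $4W$, the process $\exp\left(v\sum(\xi_t-\hat\xi_t)-v^2b\sum\hat\xi_t\right)$ is a supermartingale. Its final value exceeds $e^\ell$ with probability at most $1/m$. Summing over the classes gives (7).

*Hits.* Let $t_0=m^{(\gamma+\gamma')/2}$, and choose $\delta'>0$ with $|\Sigma|^{\delta'\ell}\le m^\gamma$. Let $\mathcal A$ be the set of words occurring in $A$ that are shorter than $K$ and have no period at most $\delta'\ell$. The length of a word counts as a period. The period condition excludes at most $2Km^\gamma$ words.

For $2t_0\le i\le m-2W$, put $t=i-2W$, and let $D_t$ be the dictionary of $x[1,t]$. A *candidate* is a pair $(i,w)$ with $w\in\mathcal A$ absent from $x[1,t]$. It is a *hit* if $x[i,j]=w$, where $j=i+|w|-1$. A hit is *late* if $i>T_w$. It is *spoiled* if one of the following occurs, with all notions relative to $D_t$:

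1. A rare subword of $x[i-W,i]$ or of $x[j,j+W]$ has an earlier occurrence starting after $t-K$.
2. A rare subword of $x[i-W,i]$, shorter than $K$, has an occurrence in $A+B$ starting in $A$.
3. The window $[i-W,i]$ is not synchronizing, or $[j,j+W]$ is not synchronizing for the mirror parsing.

Let $Z$ and $Z'$ count the spoiled hits and the late hits. Whp no known interval has length $K$, and for all $t\ge t_0$ the dictionary $D_t$ is typical and all its frequent words occur in $x[1,t]$.

On this event consider an unspoiled hit. Inside its left window, an interval is known exactly when its word is in $D_t$. Inside its right window, an interval is old exactly when its word is in $D_t$. The orbits $F$ and $R$ have steps at most $K$, so synchronization gives $1\{i\in F\}=\phi(i)$ and $1\{j\in R\}=\check\phi(j)$.

An interval that is known but not old is the first occurrence in $B$ of a common word, or of one of at most $K^2$ words straddling the junction. Lemma 1 therefore gives

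$$
\begin{aligned}
G_\nu&=\tilde G+O(Z+Z'+Kt_0),&\tilde G&=\sum_{\rm hits}\phi(i)\check\phi(j),\\
S_\nu&=\tilde S+O(Z'+Kt_0),&\tilde S&=\sum_{\rm hits}\frac{\Theta_\nu(w)}{\ln^2(1+i)}.
\end{aligned}\tag{8}
$$

*The value of one hit.* Condition on $\mathcal F_t$, with $D_t$ typical, and on a given candidate being a hit. By the Markov property the two windows are independent. The right window has the stationary law given $x_j$. By (M2), the left window has the stationary law given $x_i$, up to a uniform factor $1+o(1)$. Lemma 5 and its mirror show that $\phi(i)\check\phi(j)$ has conditional mean

$$
(1+o(1))\,\Theta_\nu(w)/\ln^2(1+i).
$$

Under the same conditioning, event 1 has probability at most $CW^2\lambda^{\delta\ell}$ by (M1). Rare words have $q(w)\le m^{-\gamma}$, so by (3) event 2 has probability at most $CW(m^{-c}+K^2\ell^3/t)$. The second term accounts for the straddling words. Event 3 has probability $O(\ell^{-3})$ by Lemma 4.

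Apply (7) to $\tilde G$, $\tilde S$ and $Z$, grouping their terms by $t$. Each term of $\tilde S$ is of order $\ell^{-2}$. Hence whp

$$
\tilde G=(1+o(1))\tilde S+O(\ell^C),\qquad Z=O(\tilde S/\ell+\ell^C).
$$

*Late hits.* A late hit repeats $w$ within distance $3W$ of its first occurrence. Group these hits by the position $s$ where that first occurrence ends. Since $w$ has no short period, a repetition prescribes more than $\delta'\ell$ letters after $s$. Given $\mathcal F_s$, the mean number of such repetitions of $w$ is at most $3W\lambda^{\delta'\ell}$. By (7), whp $Z'\le m^{-c}J+\ell^C$.

Finally $J\le C\ell^2S_\nu$ and $Kt_0=o(m^{\gamma'})$. Substitution in (8) proves Theorem 1. ∎

### B. Three regimes

We now take $A$ random as well.

**Theorem 2.** *Let $A,B$ be independent samples of sources $p\ne q$, with $q$ admissible, and let $\ln m/\ln n\to\beta\in(0,\infty)$.*

*(i) If $\beta<\alpha$, then*

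$$
G_\nu(A,B)\sim m\left(\frac{h_B}{\ln m}-\frac{H(q,p)}{\ln n}\right).
$$

*(ii) If $\alpha<\beta<\alpha^*$, then $\ln J/\ln n$ tends in probability to a constant $\kappa>\alpha$, and*

$$
G_\nu(A,B)\sim\frac1{\ln^2m}\sum_{w\in\mathcal C}\Theta_\nu(w).
$$

*(iii) If $\beta>\alpha^*$, then, with $\bar\theta_\nu^\pm=\sum_ap(a)\theta_\nu^\pm(a)$,*

$$
G_\nu(A,B)\sim\frac{\bar\theta_\nu^+\bar\theta_\nu^-}{H(p,q)^2}\;n\left(\frac{h_A}{\ln n}-\frac{H(p,q)}{\ln m}\right).
$$

Part (i) is the classical regime, included because we need it for the comparison. At $\beta=1$, the exponent in (ii) and the tilted source used to find it are those of [9,10].

*Proof of (i).* Fix a small $\varepsilon>0$ and a position $i\in[m^{1-\varepsilon},m-K]$. Each of the following statements fails with probability at most $m^{-c}$.

The word of length $\lfloor(1-2\varepsilon)\ell/h_B\rfloor$ at $i$ has occurred earlier in $B$, by (M3) and (M4). The word of length $\lceil(1+\varepsilon)\ell/h_B\rceil$ at $i$ has no other occurrence in $B$: use (M1) for overlapping occurrences, and (M2) and (M3) for disjoint ones. In the same way, the longest match starting in $A$ has length $(1+O(\varepsilon))\ln n/H(q,p)$. For $\beta<\alpha$ this is the longer of the two matches.

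Whp there are only $O(m^{1-c})$ exceptional positions, and every phrase has length at most $K$. Therefore

$$
z_\nu(B)\sim mh_B/\ln m,\qquad|F|\sim mH(q,p)/\ln n.\tag{9}
$$

Subtraction proves (i). The first relation in (9) holds for every source.

*Verification of (3) for $\beta>\alpha$.* Choose $\gamma\in(\alpha/\beta,1)$ and a number $a$ with $1/H(q,p)<a<\gamma\beta/h_B$. Put $k_0=\lceil a\ln n\rceil$. The mean of the left side of (3) is at most

$$
\sum_k\mathbb E\left[\min\{1,np(x[1,k])\}\;1\{q(x[1,k])\le m^{-\gamma}\}\right],
$$

where $x$ has law $q$. For $k\le k_0$ the term is at most $\mathbb P(q(x[1,k_0])\le m^{-\gamma})\le n^{-c}$. For $k>k_0$ it is at most $Ce^{-ck}$. Both bounds follow from (M3). By Markov's inequality, (3) holds whp. Conditioning on $A$, we may apply Theorem 1, with additive error $n^{\alpha+\varepsilon}$ for any $\varepsilon>0$.

*Proof of (ii).* For each $s\in[0,1]$ there is a unique $u\in[0,1]$ such that the matrix with entries $P(a,b)^sQ(a,b)^u$ has spectral radius one. Normalizing it by its Perron eigenvector gives a source $r$ with

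$$
c\,r(w)\le p(w)^sq(w)^u\le C\,r(w).
$$

As $s$ goes from $0$ to $1$, the source $r$ moves continuously from $q$ to $p$, and $H(r,q)/H(r,p)$ moves from $\alpha$ to $\alpha^*$. Choose $s$ so that this ratio is $\beta$. Then $0<s,u<1$. Put $\kappa=s+u\beta$. Gibbs' inequality reads $h_B\le H(q,r)=sH(q,p)+uh_B$, whence $\alpha\le s+u\alpha<\kappa$.

Since $\min(1,y)\le y^s$, and likewise for $u$, the mean number of common words with $|w|<K$ and $T_w\le m^{1-\varepsilon}$ is at most

$$
\sum_{|w|<K}(np(w))^s(m^{1-\varepsilon}q(w))^u\le CKn^sm^{u(1-\varepsilon)}.\tag{10}
$$

Taking $\varepsilon=0$ gives $J\le n^{\kappa+o(1)}$ whp.

For the lower bound, take words of length $\lfloor(1-\varepsilon)\ell/H(r,q)\rfloor$. By (M3), at least half of their $r$-probability lies on words with

$$
n^{\varepsilon/2}\le np(w)\le n^{2\varepsilon},\qquad m^{\varepsilon/2}\le mq(w)\le m^{2\varepsilon}.
$$

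There are at least $c(n^sm^u)^{1-2\varepsilon}$ such words, and whp all are common by (M4). Thus $J=n^{\kappa+o(1)}$ whp.

By (10), the words with $T_w\le m^{1-\varepsilon}$ contribute only $O(n^{\kappa-c})$ to $S_\nu$. For the others, $\ln(1+T_w)=(1+O(\varepsilon))\ell$. Since $\kappa>\alpha$, Theorem 1 proves (ii).

*Proof of (iii).* Write $H=H(p,q)$, $k_1=\ln n/h_A$ and $k_2=\ln m/H$. Then $k_2/k_1\to\beta/\alpha^*>1$. Fix a small $\varepsilon>0$.

There are $O(\sqrt n)$ words shorter than $\ln n/(2\ln|\Sigma|)$, and we discard them. Among the occurrences in $A$ of longer words, of length $k<K$, whp all but $O(n^{1-c})$ satisfy (M3) for both $p$ and $q$, with a tolerance much smaller than $\varepsilon$. Consider these typical words. Whp, with $O(n^{1-c})$ further exceptions, the following hold.

- None has $k\le(1-\varepsilon)k_1$, because there are only $O(n^{1-c})$ distinct typical words that short.
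- None with $k\ge(1+\varepsilon)k_2$ occurs in $B$, by (M4).
- Those with $(1+\varepsilon)k_1\le k\le(1-\varepsilon)k_2$ occur only once in $A$, as in part (i). They occur in $B$, with $\ln T_w=(1+O(\varepsilon))kH$, by (M4).
- Those of the remaining $O(\varepsilon\ell)$ lengths have $\ln T_w\ge kH/2$ if they occur in $B$. They contribute $O(\varepsilon n/\ell)$ to $S_\nu$.

For $k$ in the third range, the sum of $\Theta_\nu$ over all positions of $A$ has mean $(1+o(1))n\bar\theta_\nu^+\bar\theta_\nu^-$ and variance $O(nK)$, by (M2). Chebyshev's inequality controls all these lengths at once. Summing over $k$ and letting $\varepsilon\to0$ gives

$$
S_\nu\sim\frac{n\,\bar\theta_\nu^+\bar\theta_\nu^-}{H^2}\left(\frac1{k_1}-\frac1{k_2}\right).
$$

Since $\alpha<1$, Theorem 1 proves (iii). ∎

## VI. THE ORDER OF THE FILES

Throughout this section, $A$ and $B$ are independent samples of distinct sources, and $\ln m/\ln n\to\beta\in(0,\infty)\setminus\{\alpha,\alpha^*\}$. Let $\bar\beta$ be the point of $[\alpha,\alpha^*]$ nearest to $\beta$. Exchanging the files replaces $(\beta,\alpha,\alpha^*)$ by $(1/\beta,1/\alpha^*,1/\alpha)$.

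### A. Bernoulli schemes

**Theorem 3.** *For two Bernoulli schemes under these assumptions, in probability,*

$$
\frac{G_0(A,B)}{G_0(B,A)}\to1,\qquad
\frac{G_1(A,B)}{G_1(B,A)}\to\left(\frac{h_B}{\bar\beta\,h_A}\right)^2.
$$

*Proof.* If $\beta>\alpha^*$, apply Theorem 2(iii) to $(A,B)$ and Theorem 2(i) to $(B,A)$. The ratio tends to $\bar\theta_\nu^+\bar\theta_\nu^-/H(p,q)^2$. By (1), $\bar\theta_0^\pm=H(p,q)$ and $\bar\theta_1^\pm=h_B$. Since $H(p,q)=\alpha^*h_A$, both limits follow. Exchanging the files covers $\beta<\alpha$.

Now let $\alpha<\beta<\alpha^*$. For $\nu=1$, Theorem 2(ii) gives

$$
G_1(A,B)\sim J\,h_B^2/\ln^2m,\qquad G_1(B,A)\sim J\,h_A^2/\ln^2n,\tag{11}
$$

which proves the second limit.

For $\nu=0$ we need the statistics of the end letters of common words. The tilted source is now Bernoulli, with $r(a)=p(a)^sq(a)^u$. For $\psi=1$ or $\psi=\Theta_0$, put

$$
V_\psi=\sum_{w\in\mathcal C,\ |w|<K}\psi(w).
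$$

By Theorem 2(ii), $\mathbb EV_\psi\ge n^{\kappa-o(1)}$.

We first show concentration. Let $V_\psi^{(i)}$ be the value after resampling letter $i$ of $A+B$. A common word can be lost only if its first occurrence in the affected file covers that letter. There are at most $K^2$ such words for each letter, and these numbers sum to at most $2KV_1$. The Efron–Stein inequality [22] gives

$$
\operatorname{Var}V_\psi\le\sum_i\mathbb E\,(V_\psi-V_\psi^{(i)})_+^2\le CK^3\,\mathbb EV_1.
$$

Hence $V_\psi\sim\mathbb EV_\psi$.

To compute the mean, choose $\delta''>0$ so small that at most $n^{\kappa/2}$ words shorter than $K$ have a period at most $\delta''\ell$. For any other word, apply (2) to its occurrences in either file, with overlapping positions as neighbours. Here $b/\Lambda\le4K\lambda^{\delta''\ell}$. Uniformly over these words,

$$
\mathbb P(w\in\mathcal C)=(1+o(1))\,\omega(w),\qquad\omega(w)=(1-e^{-np(w)})(1-e^{-mq(w)}).
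$$

Thus $\mathbb EV_\psi\sim\sum_{|w|<K}\psi(w)\omega(w)$.

We have $\omega(w)\le n^sm^ur(w)$. By Hoeffding's inequality, words longer than $\delta''\ell$ whose letter frequencies differ from $r$ by more than $\varepsilon$ contribute $O(n^{\kappa-c})$. The shorter words are negligible too. Moreover, $\omega(w)$ is unchanged when the letters of $w$ are permuted. Among words of given composition, the first and last letters are two draws without replacement. So $\Theta_0$ has average $H(r,q)^2+O(\varepsilon)+o(1)$ on each remaining composition.

It follows that $V_{\Theta_0}\sim H(r,q)^2J$. The same source $r$ serves for the exchanged files, so

$$
G_0(A,B)\sim J\left(\frac{H(r,q)}{\ln m}\right)^2,\qquad
G_0(B,A)\sim J\left(\frac{H(r,p)}{\ln n}\right)^2.
$$

These are asymptotically equal, because $H(r,q)/H(r,p)=\beta$. ∎

### B. Markovian sequences

The symmetry of the pure-copy parsing can be destroyed by memory. It already fails for the symmetric chains used in the experiments of [4].

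**Theorem 4.** *For two symmetric binary Markov chains under the assumptions of this section, and for both $\nu=0$ and $\nu=1$, in probability,*

$$
\frac{G_\nu(A,B)}{G_\nu(B,A)}\to\left(\frac{h_B}{\bar\beta\,h_A}\right)^2.
$$

*Proof.* By (1), the functions $\theta_\nu^\pm$ are constant and equal to the entropy of the second file. The proof of Theorem 3 for $\nu=1$ used only this property and Theorem 2. ∎

For equal lengths we have $\beta=1\in(\alpha,\alpha^*)$, so (11) applies and answers the question in the title.

**Corollary 1.** *Take two Bernoulli schemes with $\nu=1$, or two symmetric binary chains with either $\nu$. If the files are independent, $m=n$ and $h_A<h_B$, then*

$$
z_\nu(B+A)-z_\nu(A+B)\sim(h_B^2-h_A^2)\,\frac{J}{\ln^2n}.
$$

*In particular, whp it is strictly better to put the file of lower entropy first, and the difference grows as a power of $n$.*

### C. A file of negative cost

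The net cost of placing $A$ before $B$ is $z_\nu(A+B)-z_\nu(B)=z_\nu(A)-G_\nu(A,B)$. Combining Theorem 2(iii) with (1), and with (9) applied to $A$, gives its value.

**Corollary 2.** *Under the assumptions of this section, let $\beta>\alpha^*$. For Bernoulli schemes with $\nu=1$, or symmetric binary chains with either $\nu$, in probability,*

$$
\frac{z_\nu(A+B)-z_\nu(B)}{z_\nu(A)}\to1-\left(\frac{h_B}{H(p,q)}\right)^2\left(1-\frac{\alpha^*}{\beta}\right).\tag{12}
$$

*For Bernoulli schemes with $\nu=0$, the limit is $\alpha^*/\beta>0$.*

Whenever $H(p,q)<h_B$, the limit (12) is negative for large $\beta$. Then whp $A+B$ has fewer phrases than $B$ alone, although $A$ is independent of $B$ and its own phrases are counted in full.

As an example, take Bernoulli schemes $p=(0.9,0.1)$ and $q=(0.7,0.3)$, with $\nu=1$. Then $h_A\approx0.325$, $h_B\approx0.611$ and $H(p,q)\approx0.441$. At equal lengths, the order $A+B$ asymptotically saves about $3.53$ times as much as $B+A$. For $\beta>2.85$, the cost of $A$ is negative. The same numbers apply, with either parsing, to symmetric chains with repetition probabilities $0.9$ and $0.7$.

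The limit (12) can be made arbitrarily negative. Take $q=(1-\varepsilon,\varepsilon)$, $p=(1-\varepsilon^2,\varepsilon^2)$ and $\beta=2\alpha^*$. Then $h_B/H(p,q)$ grows like $\ln(1/\varepsilon)$ as $\varepsilon\to0$.

## VII. CONCLUSIONS

Past the crossover of [4], the zipper continues to profit from the first file through isolated words that the second file has not yet produced. Theorem 1 gives the value of each such word in terms of its first appearance and its two end letters. For Bernoulli schemes and pure copies, these values add up to the same leading term in either order. With the extra letter, or with symmetric Markov sources, the ratio of the savings is $(h_B/\bar\beta h_A)^2$, and an independent prefix can more than pay for itself. Two versions of LZ77 that reach the same entropy limit can therefore disagree on whether information is symmetric.

These results are asymptotic and concern phrase counts with an unbounded window. They do not cover the finite window and variable-length codes of *gzip*. The critical exponents $\beta=\alpha,\alpha^*$ remain open. So does the comparison for sources with forbidden words, such as the symbolic dynamics of the Lozi map considered in [4].
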